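\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\allowdisplaybreaks

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\eff}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lemma}[theor]{Lemma}
\newtheorem{propo}[theor]{Proposition}
\newtheorem{defnt}[theor]{Definition}
\newtheorem{exam}{Example}

\begin{document}

\title{Regular or grouped observations for change-point detection in Piecewise Deterministic Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Piecewise Deterministic Markov Process with one jump and a continuous trajectory is measured $N$ times, with independent Gaussian errors, at dates fixed in advance. The jump must be detected and the new mode identified. Cleynen and de Saporta take these dates equally spaced, and we ask whether this is the best choice. We work to first order as $N\to\infty$, and assume that the modes make the signal leave its former path with distinct nonzero slopes that do not depend on the jump date. If there is one post-jump mode, or if the slopes are well separated, piecewise regular grids approach the optimal cost among all schedules. If there are two modes whose slopes have a ratio in $(1,3]$, it is strictly better to repeat the measurements at fewer dates. As the ratio tends to $1$, periodic groups become optimal, and they need exactly $9/16$ of the observations used by the best piecewise regular grids. The proofs rest on two sharp inequalities for measures on the line.
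\end{abstract}

\section{Introduction}

A Piecewise Deterministic Markov Process (PDMP), in the sense of \cite{Davis}, moves along a flow selected by a discrete mode that changes at random times. Cleynen and de Saporta \cite{CdS} study PDMPs with a single hidden change of mode, motivated by the wear of a component or the relapse of a patient. The position is continuous, so the change becomes visible only gradually. From noisy measurements on a regular grid one must raise an alarm and name the new mode, and one pays for delays, false alarms and wrong decisions. They approximate the optimal cost by quantization and examine the effect of the grid step by simulation.

This paper is about the grid itself. Given $N$ measurements to be scheduled in advance, should they be spread out or grouped? Spreading them avoids long unobserved periods. On the other hand, naming the mode amounts to estimating a slope, and this is best done by repeating measurements at the two ends of an interval \cite{Elfving}. Here the location of that interval is unknown, because it starts at the jump.

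For a given observation scheme, the asymptotic theory of detection and identification is well developed, see \cite{Nikiforov,Lai,DY,Tartakovsky}. Changes of slope are treated in \cite{CXG}. In \cite{LTV}, first-order optimal detection rules are obtained when information grows nonlinearly after the change. These works do not optimize the dates. In \cite{Assaf,BV,BK}, sampling is optimized for an abrupt change, but it adapts to the data. Closer to our question, \cite{RS} compares grouped and dispersed samples numerically for particular control charts, \cite{GR} compares sampling plans for a shift in the mean of a stationary process, and \cite{Design} chooses visit dates for retrospective estimation in change-point models. The optimal density of error-free inspections is found in \cite{Keller}. To our knowledge, no lower bound with a sharp constant over all schedules was known for the sequential detection of a gradual change.

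We obtain such bounds as $N\to\infty$, for Gaussian noise and under the assumption that mode $i$ makes the signal leave its former path with a fixed slope $v_i$, the $v_i$ being distinct and nonzero. We first show that the best cost is of order $(\log N/N)^{1/3}$, with a constant given by a minimization over periodic measures. This step adapts the change of measure and window-limited likelihood methods of \cite{Lai,Nikiforov,LTV} so that they apply uniformly over schedules. The main contribution is the solution of the minimization problem in two regimes. If any two slopes have opposite signs or differ by a factor of at least $6+4\sqrt2$, then multiples of Lebesgue measure are the only minimizers, and grouping gains nothing. For two slopes with ratio in $(1,3]$, equally spaced atoms do strictly better. They become optimal as the ratio tends to $1$, and then save $7/16$ of the observations. For the remaining slopes we only obtain bounds.

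The paper proceeds as follows. Section \ref{sec:model} describes the model. Section \ref{sec:results} states the results and constructs the schedules and the stopping strategy. Section \ref{sec:proofs} proves the two sharp inequalities and the main theorems. Section \ref{sec:ex} applies them to examples of \cite{CdS}, and Section \ref{sec:ccl} concludes. Two probabilistic estimates are proved in the appendix.

\section{Model and problem setting}\label{sec:model}

\subsection{Continuous-time PDMP model}

Fix a horizon $H>0$. The position $x_t$ starts from a known point $x_0$ and follows a flow $\Phi_0$ until a time $T$ with $\P(T>t)=\exp(-\int_0^t\lambda)$. The intensity $\lambda$ is continuous and not identically zero on $[0,H]$, and $q$ denotes the density of $T$. At time $T$ a mode $M\in\{1,\dots,d\}$ is drawn independently, with probabilities $\pi_i>0$, and the position continues along the flow $\Phi_M$.

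A \emph{design} is a deterministic sequence $\xi=(t_1\le\dots\le t_N)$ in $[0,H]$. Dates may be repeated. The observations are
$$Y_n=F(x_{t_n})+\sigma Z_n,$$
where $F$ is a link function, $\sigma>0$, and the $Z_n$ are independent standard Gaussian variables, independent of $(T,M)$. A jump to mode $i$ at time $s$ shifts the mean at time $t\ge s$ by
$$g_{i,s}(t)=F\big(\Phi_i(\Phi_0(x_0,s),t-s)\big)-F\big(\Phi_0(x_0,t)\big).$$
Set $g_{i,s}(t)=0$ for $t\le s$. The flows enter only through these functions. The following assumptions hold throughout.

\smallskip
\noindent\textbf{(H1)} Each map $(s,t)\mapsto g_{i,s}(t)$ is $C^1$ on $\{0\le s\le t\le H\}$.

\noindent\textbf{(H2)} The slope $v_i=\partial_tg_{i,s}(t)|_{t=s}$ does not depend on $s$, and $v_1,\dots,v_d$ are distinct and nonzero.

\subsection{Examples}

Both examples come from \cite{CdS}, with untruncated noise. They have $\lambda(t)=t$, $H=6$ and equally likely modes.

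\begin{exam}\label{ex:exp}\rm
(Model 1.a of \cite{CdS}.) Here $x_t=e^{a_M(t-T)_+}$ with $(a_1,a_2,a_3)=(0.1,0.5,1)$. The slopes are $v_i=a_i$ for $F(x)=x$, and $v_i=-a_i$ for $F(x)=1/x$.
\end{exam}

\begin{exam}\label{ex:sin}\rm
(Model 2.b of \cite{CdS}.) A linear trend is added to a known sinusoid, so that $g_{i,s}(t)=v_i(t-s)_+$, with $(v_1,v_2)=(0.5,1.5)$.
\end{exam}

\subsection{Optimal stopping problem for a given design}

Let $\mathcal F_t=\sigma(Y_n:t_n\le t)$. A strategy consists of a stopping time $\tau\in[0,H]\cup\{\infty\}$ and an $\mathcal F_\tau$-measurable decision $A$, which belongs to $\{1,\dots,d\}$ if $\tau\le H$ and equals $0$ otherwise. Its cost is
$$\beta\,\E[(\tau\wedge H-T)_+]+\alpha\,\P(\tau<T)+\E[\gamma_{MA};\ T\le\tau\le H,\ A\ne M],$$
where $\alpha$, $\beta$ and the $\gamma_{ij}$ are fixed positive numbers. Let $V(\xi)$ be the infimum of this cost, and let $V_N^*$ be the infimum of $V(\xi)$ over designs with $N$ observations.

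In \cite{CdS}, one has $t_n=n\delta$, alarms are raised at observation dates only, and the delay is counted in whole steps. This last convention changes the cost by at most $\beta\delta$, which is negligible below.

\section{Asymptotically optimal designs}\label{sec:results}

\subsection{Notation}

Set
$$L=\tfrac13\log N,\qquad h=\Big(\frac{2\sigma^2\log N}{N}\Big)^{1/3}=e^{-L+o(L)}.$$
Delays will be of order $h$. On this scale a design is described by the measure
$$\mu_\xi=\frac1{Nh}\sum_{n=1}^N\delta_{t_n/h},$$
and the signals by the ramps $R_{i,s}(u)=v_i(u-s)_+$. For a locally finite measure $\mu$ on $\R$, write
$$\|f\|_{\mu,t}^2=3\int_{(-\infty,t]}f^2\,d\mu .$$

\begin{defnt}
The pair $(i,s)$ is \emph{resolved} by $\mu$ at time $t\ge s$ if
\begin{equation}\label{eq:resolved}
\|R_{i,s}\|^2_{\mu,t}\ge2\qquad\text{and}\qquad\|R_{i,s}-R_{j,s'}\|^2_{\mu,t}\ge1\quad\text{for all }j\ne i,\ s'\in\R.
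\end{equation}
The \emph{delay} $D_i^\mu(s)$ is the infimum of $t-s$ over these times $t$.
\end{defnt}

The first condition concerns detection and the second identification. The thresholds differ because a cost of order $h$ allows wrong decisions with probability of order $h$, but false alarms with probability only of order $h^2$ in a typical interval of length $h$.

A \emph{pattern} is a nonzero, locally finite, periodic measure $\mu$ on $\R$. We write $\bar\mu$ for its mass per unit length and $\av{\cdot}$ for the average over a period. Define
$$c(\mu)=\bar\mu^{1/3}\sum_{i=1}^d\pi_i\av{D_i^\mu},\qquad c^*=\inf_\mu c(\mu),\qquad c_\reg=c(\Leb).$$
The \emph{dilate} of $\mu$ by $a>0$ is $a^{-2}$ times its image under $u\mapsto au$. Dilation multiplies delays by $a$ and $\bar\mu$ by $a^{-3}$, so it preserves $c(\mu)$. Lemma \ref{lem:basic} gives $c_\reg=\sum_i\pi_iD_i^\reg$, where
\begin{equation}\label{eq:Dreg}
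(D_i^\reg)^3=\frac1{v_i^2}\max\Big\{2,\ \max_{j\ne i}\frac1{\kappa(v_j/v_i)}\Big\},\qquad
\kappa(r)=\begin{cases}1,&r<0,\\ (1-\sqrt r)^2,&0<r<1,\\ (r-1)^2/(r+1)^2,&r>1.\end{cases}
\end{equation}

A \emph{profile} is a positive step function $\rho$ on $[0,H]$ with integral $1$. The \emph{piecewise regular grid} $\xi_N^\rho$ is defined by $\int_0^{t_n}\rho=n/N$. The grid of \cite{CdS} corresponds to $\rho=1/H$.

\subsection{First-order cost}

\begin{theor}\label{th:cost}
Under \textbf{(H1-2)}, as $N\to\infty$, one has
$$V_N^*\sim\beta\,c^*\,h\,\Big(\int_0^Hq^{3/4}\Big)^{4/3},\qquad V(\xi_N^\rho)\sim\beta\,c_\reg\,h\int_0^Hq\,\rho^{-1/3}$$
for every profile $\rho$. Both statements remain true if alarms are restricted to observation dates.
\end{theor}

By H\"older's inequality, the infimum of $\int q\rho^{-1/3}$ is $(\int q^{3/4})^{4/3}$. It is approached by normalizing positive step functions that approximate $q^{3/4}$ from above. Since $h^3$ is proportional to $\log N/N$, the number
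$$\eff=(c^*/c_\reg)^3\le 1$$
is the efficiency of regular sampling. An optimal design with $\eff N$ observations has the same first-order cost as the best piecewise regular grids with $N$ observations.

\subsection{Separated modes}

\begin{theor}\label{th:sep}
Assume \textbf{(H1-2)}. Suppose that any two slopes either have opposite signs or differ by a factor of at least $6+4\sqrt2$; this includes the case $d=1$. Then $\eff=1$, the only patterns with $c(\mu)=c^*$ are the multiples of Lebesgue measure, and
$$V_N^*\sim\beta\Big(\int_0^Hq^{3/4}\Big)^{4/3}\sum_{i=1}^d\pi_i\Big(\frac{4\sigma^2\log N}{v_i^2N}\Big)^{1/3}.$$
\end{theor}

\subsection{Close modes}

Grouped observations correspond to the patterns $\mu_p=p\sum_{k\in\mathbb Z}\delta_{kp}$.

\begin{theor}\label{th:close}
Assume \textbf{(H1-2)}.

\noindent(i) Suppose that $d=2$ and $r=v_2/v_1\in(1,3]$. Set $\Delta=|v_2-v_1|$ and $p^3=2/(3\Delta^2)$. Then $c(\mu_p)<c_\reg$, so that $\eff<1$, and
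$$\frac{3p}2\Big(1-\pi_2\frac{r-1}{2r}\Big)\le c^*\le c(\mu_p)\le\frac{3p}2\Big(1+\pi_1\frac{\sqrt2}3(r-1)\Big).$$
As $r\to1$, one has $c(\mu_p)/c^*\to1$ and $\eff\to9/16$.

\noindent(ii) For any $d$ and any slopes, $\eff\ge1/5$.
\end{theor}

In (i), the limit $r\to1$ is taken after the limit $N\to\infty$.

\subsection{Construction of a design and a stopping strategy}\label{sec:strategy}

Take a pattern $\mu$, a profile $\rho$ and a margin $\epsilon\in(0,1)$. For each interval $C$ on which $\rho$ equals a constant $\rho_C$, let $\mu^C$ be the dilate of $\mu$ with mass $\rho_C/(1+\epsilon)$ per unit length. Let $\nu$ be the measure on $[0,H/h]$ that agrees with $\mu^C$ on each $C/h$. The design $\xi_N(\mu,\rho,\epsilon)$ places $t_n/h$ at the quantile of order $n/N$ of $\nu/\nu(\R)$. For $\mu=\Leb$ this is $\xi_N^\rho$. For $\mu=\mu_p$ it uses only $O((N/\log N)^{1/3})$ distinct dates.

To describe the strategy, measure time in units of $h$. Let $\P_{i,s}$ be the law of the observations given a jump to mode $i$ at rescaled time $s$, and let $\P_0$ be their law without a jump. Let $\Lambda_{i,s}(t)$ be the log-likelihood ratio of $\P_{i,s}$ to $\P_0$ up to rescaled time $t$. Set $b=1+\epsilon/2$ and $S=L^{-1}\mathbb Z\cap[0,H/h]$, and fix a large constant $K$. Stop at the first observation date $t$ at which some $i$ and some $s\in S\cap[t-K-1,t]$ satisfy
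\begin{equation}\label{eq:rule}
\Lambda_{i,s}(t)\ge2bL,\qquad\Lambda_{i,s}(t)-\Lambda_{j,s'}(t)\ge bL\quad\text{for all }j\ne i,\ s'\in[(t-K)_+,t].
\end{equation}
The decision is the smallest such $i$.

\section{Optimality of the designs}\label{sec:proofs}

\subsection{Properties of the delays}

Set $\omega=\max_{i,j}|v_i/v_j|$.

\begin{lemma}\label{lem:basic}
(i) If $s\le t\le s+K$, it is enough to consider $s'\in[s-\omega K,t]$ in \eqref{eq:resolved}.

\noindent(ii) For Lebesgue measure, $\|R_{i,s}\|^2_{\Leb,t}=v_i^2(t-s)^3$ and
$$\inf_{s'}\|R_{i,s}-R_{j,s'}\|^2_{\Leb,t}=\kappa(v_j/v_i)\,v_i^2(t-s)^3.$$
Hence the delays of $m\,\Leb$ are $m^{-1/3}D_i^\reg$.

\noindent(iii) Let $s,s',t$ lie in an interval $I$, and suppose that $|\mu(J)-\mu'(J)|\le a$ for every interval $J\subset I$. Replacing $\mu$ by $\mu'$ changes the squared norms in \eqref{eq:resolved} by at most $Ca|I|^2$, where $C$ depends only on the slopes.

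\noindent(iv) The delays of a pattern are bounded.
\end{lemma}

\noindent\textbf{Proof}
(i) Taking $s'>t$ is the same as taking $s'=t$, and this choice minimizes the norm if $v_iv_j<0$. If $v_iv_j>0$ and $s'\le s-\omega K$, then $|R_{j,s'}|\ge|R_{j,s-\omega K}|\ge|R_{i,s}|$ on $(-\infty,t]$.

(ii) Only the case $r=v_j/v_i>0$ needs a computation. By scaling take $v_i=1$, $s=0$, $t=1$ and $s'=1-y$. The squared norm equals $1+r^2y^3-r(3y^2-y^3)$ for $0\le y\le1$, and $1+r^2y^3-r(3y-1)$ for $y\ge1$. Its minimum is reached at $y=2/(1+r)$ if $r>1$ and at $y=r^{-1/2}$ if $r<1$. In both cases it equals $\kappa(r)$.

(iii) The integrands vanish to the left of $I$, and their supremum and total variation on $I$ are $O(|I|^2)$. Integrate by parts.

(iv) The masses given to an interval by $\mu$ and by $\bar\mu\,\Leb$ differ by a bounded amount. By (i)--(iii), the squared norms at $t=s+K$ are at least $C_1K^3-C_2K^2$, with $C_1>0$.
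\hfill$\Box$

\subsection{A sharp inequality for detection}

\begin{propo}\label{prop:ramp}
For a pattern $\mu$, let
$$D(s)=\inf\Big\{y\ge0:\ 3\int_{[s,s+y]}(u-s)^2\,\mu(du)\ge1\Big\}.$$
Then $\bar\mu\av D^3\ge1$, with equality only if $\mu$ is a multiple of Lebesgue measure.
\end{propo}

The shape of the kernel matters. If $3(u-s)^2$ is replaced by $1$, then $\av D=1$ for Lebesgue measure, whereas $\av D=1/2$ for $\sum_k\delta_k$.

\medskip
\noindent\textbf{Proof}
Define
$$\Gamma(y)=\begin{cases}y-\dfrac89-\dfrac{2y^3}9+\dfrac1{9y^3},&0<y\le1,\\[3mm]
\dfrac{(3y-2)^2-(1+2\log y)^3}{6(3y-2)},&y\ge1.\end{cases}$$
On $(0,1]$ this function is strictly convex, with $\Gamma(1)=\Gamma'(1)=0$. For $y>1$ one has
\begin{equation}\label{eq:log}
(1+2\log y)^{3/2}<3y-2,
\end{equation}
because the two sides agree at $1$ and the left side has derivative $3\sqrt{1+2\log y}/y<3$. Thus $\Gamma$ is continuous, positive except at $1$, and tends to infinity at $0$ and at $\infty$. We first prove that
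\begin{equation}\label{eq:stab}
\av D+\frac{\bar\mu}3\ge\frac43+\av{\Gamma(D)}
\end{equation}
when $\mu$ has a smooth positive density $m$.

\smallskip
\noindent$\bullet$ \emph{Two identities.} The function $D$ is then smooth, positive and periodic. Set
$$e(s)=s+D(s),\qquad k(s)=m(e(s))e'(s),\qquad U(s,x)=\mu([s+x,e(s)]),\quad 0\le x\le D(s).$$
One has $\av k=\bar\mu$. By Fubini's theorem, the definition of $D$ reads
\begin{equation}\label{eq:constraint}
6\int_0^DxU\,dx=1.
\end{equation}
For $f\in C^2([0,\infty))$ with $f'(0)=0$,
$$\frac d{ds}\int_s^{e(s)}f(u-s)m(u)\,du=f(D)k-f(0)m(s)-\int_0^Df''(x)U\,dx.$$
The choice $f(x)=3x^2$ gives $k=2D^{-2}\int_0^DU\,dx$. Substituting this and averaging over a period, we get for every such $f$
\begin{equation}\label{eq:linear}
\Big\langle\int_0^D\Big(\frac{2f(D)}{D^2}-f''(x)\Big)U\,dx\Big\rangle=f(0)\bar\mu.
\end{equation}
Next, by \eqref{eq:constraint},
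$$\frac d{ds}\,3\int_s^{e(s)}(u-s)\,\mu([u,e(s)])^2\,du=k-3\int_0^DU^2dx.$$
Averaging gives
\begin{equation}\label{eq:energy}
3\Big\langle\int_0^DU^2dx\Big\rangle=\bar\mu.
\end{equation}

\noindent$\bullet$ \emph{Completing the square.} Choose
$$f(x)=\begin{cases}\frac23x^3-\frac16,&x\le1,\\ x^2(\frac12+\log x),&x\ge1,\end{cases}\qquad
\theta(y)=\begin{cases}2+y^{-3},&y\le1,\\ 6-3y,&y\ge1.\end{cases}$$
The function $f$ is $C^2$, with $f''(x)=4x$ on $[0,1]$ and $f''(x)=4+2\log x$ on $[1,\infty)$. Set
$$\psi_y(x)=\frac{2f(y)}{y^2}-f''(x)+\theta(y)x.$$
Combining \eqref{eq:constraint}, \eqref{eq:linear} and \eqref{eq:energy}, and using $U\ge0$, we obtain
$$\frac{\bar\mu}3=\Big\langle\frac{\theta(D)}6+\int_0^D\Big(\frac{U^2}2-\psi_DU\Big)dx\Big\rangle
\ge\Big\langle\frac{\theta(D)}6-\frac12\int_0^D(\psi_D)_+^2\,dx\Big\rangle.$$
So \eqref{eq:stab} follows if, for all $y>0$,
\begin{equation}\label{eq:pointwise}
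\frac{\theta(y)}6-\frac12\int_0^y(\psi_y)_+^2\,dx\ge\frac43-y+\Gamma(y).
\end{equation}

For $y\le1$, the function $\psi_y$ is affine on $[0,y]$, with end values $(4y^3-1)/(3y^2)$ and $2(1-y^3)/(3y^2)$. Hence $\int_0^y\psi_y^2=(4y^3-2+y^{-3})/9$. The left side of \eqref{eq:pointwise} is therefore at least $(4-2y^3+y^{-3})/9$, which equals the right side.

For $y\ge1$, put $a=1+2\log y$ and $B=3y-2$. By \eqref{eq:log}, $1\le a\le B$. On $[0,1]$ one has $\psi_y(x)=a-Bx$. On $[1,y]$ the function $\psi_y$ is convex with end values $a-B$ and $-3(y-1)^2$, so it is nonpositive. Thus $\int_0^y(\psi_y)_+^2=a^3/(3B)$, and \eqref{eq:pointwise} is an equality.

\smallskip
\noindent$\bullet$ \emph{General patterns.} By dilation, assume $\bar\mu=1$. Convolve $\mu$ with a smooth probability density supported in $[0,\epsilon]$, and add $\epsilon\,\Leb$. The delay $D_\epsilon$ of the new pattern satisfies $D_\epsilon\le D+\epsilon$. By \eqref{eq:stab},
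$$\av D+4\epsilon/3\ge1+\av{\Gamma(D_\epsilon)},$$
and so $\av D\ge1$.

If $\av D=1$, then $D_\epsilon\to1$ in measure. It follows that $D\ge1$, and hence $D=1$, almost everywhere. The function $s\mapsto3\int_{[s,s+1]}(u-s)^2\mu(du)$ is then at least $1$ almost everywhere and has mean $1$, so it is constant almost everywhere. For real $z\ne0$,
$$\mathrm iz\int_0^1x^2e^{\mathrm izx}dx=e^{\mathrm iz}-\int_0^12xe^{\mathrm izx}dx\ne0,$$
since the last integral has modulus less than $1$. All Fourier coefficients of $\mu$ at nonzero frequencies therefore vanish.
\hfill$\Box$

\subsection{A sharp inequality for identification}

Given $\mu$ and $\vartheta>0$, call a compact interval $J$ with midpoint $z_J$ \emph{informative} if
$$\int_J(x-z_J)^2\mu(dx)\ge\vartheta.$$

\begin{lemma}\label{lem:area}
Let $\mu$ be finite and $\vartheta=1/2$. The set of $(s,t)$ such that $0\le t-s\le2$ and $[s,t]$ contains an informative interval has area at most $\mu(\R)/2$.
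\end{lemma}

\noindent\textbf{Proof}
Use the midpoint $z$ and the radius $y$ of $[s,t]$ as coordinates, which halves areas. For a compact interval $J$, let
$$\mathcal T(J)=\{(z,y):\ y\le1,\ J\subset[z-y,z+y]\}.$$
This is a triangle, possibly empty. For a family $\mathcal G$ of intervals, let $\mathcal T(\mathcal G)$ be the union of their triangles. It suffices to prove
\begin{equation}\label{eq:finite}
|\mathcal T(\mathcal J)|\le\mu(\R)/4
\end{equation}
for finite families $\mathcal J$ of informative intervals. Indeed, the triangles of a countable dense subfamily of the informative intervals cover the set in question, except for part of the graph of a Lipschitz function. We may also assume that no member of $\mathcal J$ contains another.

\smallskip
\noindent$\bullet$ \emph{Weights.} We share the area among the intervals by minimizing a random linear form, as in the construction of the Steiner point of a convex set. Let $\mathcal G\subset\mathcal J$, $(z,y)\in\mathcal T(\mathcal G)$ and $\eta\in(-1,1)$. Among the $J\in\mathcal G$ contained in $[z-y,z+y]$, select the one that minimizes $y_J-\eta z_J$, where $y_J$ is the radius of $J$. It is unique except for finitely many $\eta$. Let $w_J(\mathcal G)$ be half the volume of the set of $(z,y,\eta)$ that select $J$. Removing competitors can only enlarge this set, so
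\begin{equation}\label{eq:weights}
\sum_{J\in\mathcal G}w_J(\mathcal G)=|\mathcal T(\mathcal G)|,\qquad w_J(\mathcal J)\le w_J(\mathcal G)\quad\text{for }J\in\mathcal G.
\end{equation}

\noindent$\bullet$ \emph{A quadrature inequality.} Fix $x\in\R$ and let $\varphi(z,y)=(z-x)^2-(1-y)^2$. If $y_J\le1$, the integrals of $(z-z_J)^2$ and of $(1-y)^2$ over $\mathcal T(J)$ both equal $(1-y_J)^4/6$. Thus, for every $J$,
\begin{equation}\label{eq:mean}
\int_{\mathcal T(J)}\varphi=|\mathcal T(J)|\,(z_J-x)^2.
\end{equation}
We claim that
\begin{equation}\label{eq:quad}
\sum_{J\in\mathcal G}w_J(\mathcal G)(z_J-x)^2\le\int_{\mathcal T(\mathcal G)}\varphi.
\end{equation}
Order $\mathcal G$ from left to right as $J_1,\dots,J_n$, with midpoints $z_k$ and radii $y_k$. Let $J_k^+$ be the convex hull of $J_k\cup J_{k+1}$, with midpoint $z_k^+$. Fix $(z,y)\in\mathcal T(\mathcal G)$. The $J_k$ contained in $[z-y,z+y]$ have consecutive indices $k_0,\dots,k_1$, and the $J_k^+$ contained in it are those with $k_0\le k<k_1$. In particular,
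\begin{equation}\label{eq:incl}
\mathbf 1_{\mathcal T(\mathcal G)}=\sum_{k=1}^n\mathbf 1_{\mathcal T(J_k)}-\sum_{k=1}^{n-1}\mathbf 1_{\mathcal T(J_k^+)}.
\end{equation}
Consider the zigzag function $\ell(u)=\min_{k_0\le k\le k_1}(y_k+|u-z_k|)$. Its second derivative is
$$\ell''=2\sum_{k_0\le k\le k_1}\delta_{z_k}-2\sum_{k_0\le k<k_1}\delta_{z_k^+}.$$
Its greatest convex minorant $\hat\ell$ agrees with $\ell$ outside $[z_{k_0},z_{k_1}]$. If $k(\eta)$ is the selected index, then $\hat\ell(u)-\eta u$ is minimal at $z_{k(\eta)}$. Hence $\hat\ell''$ is the image of Lebesgue measure on $(-1,1)$ under $\eta\mapsto z_{k(\eta)}$. Two integrations by parts give
$$\int(u-x)^2\,(\ell''-\hat\ell'')(du)=2\int(\ell-\hat\ell)\,du\ge0,$$
that is,
$$\frac12\int_{-1}^1(z_{k(\eta)}-x)^2d\eta\le\sum_{k_0\le k\le k_1}(z_k-x)^2-\sum_{k_0\le k<k_1}(z_k^+-x)^2.$$
Integrating over $(z,y)$ and applying \eqref{eq:mean} and \eqref{eq:incl} proves \eqref{eq:quad}.

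\smallskip
\noindent$\bullet$ \emph{Conclusion.} Let $\mathcal G$ consist of the members of $\mathcal J$ that contain $x$. Then $\mathcal T(\mathcal G)\subset\mathcal T(\{x\})$. Within $\mathcal T(\{x\})$, the function $\varphi$ is nonnegative exactly on $\mathcal T([x-1,x])\cup\mathcal T([x,x+1])$. By \eqref{eq:mean}, its integral over each of these two triangles is $1/16$. So \eqref{eq:weights} and \eqref{eq:quad} give
$$\sum_{J\in\mathcal J}w_J(\mathcal J)\,(x-z_J)^2\mathbf 1_J(x)\le\frac18\qquad\text{for every }x.$$
Integrate against $\mu$. Since every $J$ is informative, we get $\frac12|\mathcal T(\mathcal J)|\le\frac18\mu(\R)$, which is \eqref{eq:finite}.
\hfill$\Box$

\begin{propo}\label{prop:var}
For a pattern $\mu$, let $W(t)$ be the infimum of the $y$ such that $[t-y,t]$ contains an informative interval. Then $\bar\mu\av W^3\ge27\vartheta/4$. Equality holds for $\mu_p$ with $p^3=2\vartheta$.
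\end{propo}

\noindent\textbf{Proof}
Multiply $\mu$ and $\vartheta$ by a constant so that $\vartheta=1/2$, and then dilate so that $\bar\mu=1$. Lemma \ref{lem:area}, applied to the restriction of $\mu$ to $[-2,n]$, gives $\int_0^n(2-W)_+\le\mu([-2,n])/2$. Dividing by $n$ and letting $n\to\infty$ yields $\av W\ge3/2$. For $\mu_p$, each interval $[kp,(k+1)p]$ is informative, so $\av W\le3p/2$.
\hfill$\Box$

\begin{lemma}\label{lem:pair}
Let $r=v_j/v_i>1$ and $\Delta=|v_j-v_i|$. Every pattern satisfies
$$\bar\mu\av{D_i^\mu}^3\ge\frac9{4\Delta^2},\qquad\bar\mu\av{D_j^\mu}^3\ge\Big(\frac{r+1}{2r}\Big)^3\frac9{4\Delta^2}.$$
\end{lemma}

\noindent\textbf{Proof}
We may assume that both slopes are positive. Take $\vartheta=1/(3\Delta^2)$. For $s<t$, let $z=(s+t)/2$ and define $s'\in[s,z]$ by $t-s'=\frac{r+1}{2r}(t-s)$. The affine functions $v_i(u-s)$ and $v_j(u-s')$ agree at $z$, so
$$|R_{i,s}(u)-R_{j,s'}(u)|\le\Delta|u-z|\mathbf 1_{\{u\ge s\}}.$$
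If either $(i,s)$ or $(j,s')$ is resolved at $t$, it follows that $[s,t]$ is informative, and so $t-s\ge W(t)$. Therefore
\begin{align*}
\{(s,t):0\le t-s<W(t)\}&\subset\{(s,t):0\le t-s\le D_i^\mu(s)\},\\
\{(s',t):0\le t-s'<\tfrac{r+1}{2r}W(t)\}&\subset\{(s',t):0\le t-s'\le D_j^\mu(s')\}.
\end{align*}
Comparing areas per period gives $\av{D_i^\mu}\ge\av W$ and $\av{D_j^\mu}\ge\frac{r+1}{2r}\av W$. Now apply Proposition \ref{prop:var}.
\hfill$\Box$

\subsection{Comparison of the cost with the delays}

The next two propositions are proved in the appendix.

\begin{propo}\label{prop:lower}
Let $\epsilon\in(0,1)$, let $\xi_N$ be any design with $N$ observations, and set $\nu_N=(1+\epsilon)\mu_{\xi_N}+\epsilon\,\Leb$. Then
$$V(\xi_N)\ge\beta h\sum_i\pi_i\int_0^Hq(x)D_i^{\nu_N}(x/h)\,dx-o(h).$$
\end{propo}

\begin{propo}\label{prop:upper}
On the design $\xi_N(\mu,\rho,\epsilon)$, and for $K$ large enough, the strategy \eqref{eq:rule} costs at most
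$$\beta h(1+\epsilon)^{1/3}c(\mu)\int_0^Hq\rho^{-1/3}+o(h).$$
\end{propo}

\subsection{Proof of the main theorems}

\noindent\textbf{Proof of Theorem \ref{th:cost}}
Proposition \ref{prop:ramp}, applied to $v_i^2\mu/2$, shows that every pattern satisfies
\begin{equation}\label{eq:det}
\bar\mu\av{D_i^\mu}^3\ge2/v_i^2.
\end{equation}
In particular $c^*>0$. Both upper bounds follow from Proposition \ref{prop:upper}, whose strategy stops only at observation dates.

For $\xi_N=\xi_N^\rho$, Lemma \ref{lem:basic} shows that $D_i^{\nu_N}(x/h)\to((1+\epsilon)\rho(x)+\epsilon)^{-1/3}D_i^\reg$ for almost every $x$. The lower bound follows from Proposition \ref{prop:lower} and Fatou's lemma, on letting $\epsilon\to0$.

Now let $\xi_N$ be arbitrary. Divide $[0,H)$ into finitely many half-open intervals $C$, and set $q_C=\inf_Cq$ and $m_C=h\nu_N(C/h)/|C|$. Then $\sum_C|C|m_C\le1+\epsilon+\epsilon H$. Extend the restriction of $\nu_N$ to $C/h$ periodically. This pattern and $\nu_N$ both dominate $\epsilon\,\Leb$, so their delays are at most $K=\epsilon^{-1/3}\max_iD_i^\reg$. By Lemma \ref{lem:basic}(i), their delays at $s$ agree whenever $[s-\omega K,s+K]\subset C/h$. The definition of $c^*$ thus gives
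$$\sum_i\pi_i\int_CD_i^{\nu_N}(x/h)\,dx\ge c^*|C|m_C^{-1/3}-O(h).$$
By H\"older's inequality,
$$\sum_C|C|q_Cm_C^{-1/3}\ge\Big(\sum_C|C|q_C^{3/4}\Big)^{4/3}(1+\epsilon+\epsilon H)^{-1/3}.$$
Apply Proposition \ref{prop:lower}, let $N\to\infty$, refine the partition and let $\epsilon\to0$.
\hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:sep}}
Since $6+4\sqrt2=(1-1/\sqrt2)^{-2}$, the assumption gives $\kappa(v_j/v_i)\ge1/2$ for all $j\ne i$. So $(D_i^\reg)^3=2/v_i^2$, and \eqref{eq:det} yields $c(\mu)\ge c_\reg$. Equality forces equality in Proposition \ref{prop:ramp}. The formula for $V_N^*$ follows from Theorem \ref{th:cost}.
\hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:close}}
(i) We may assume $0<v_1<v_2$. The lower bound on $c^*$ is Lemma \ref{lem:pair}. Formula \eqref{eq:Dreg} gives
\begin{equation}\label{eq:two}
(D_1^\reg)^3=(1+r)^2/\Delta^2,\qquad(D_2^\reg)^3=(1+r^{-1/2})^2/\Delta^2.
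\end{equation}
Set $\Sigma(a)=\sum_{k\ge0}(a-k)_+^2$. Let $t$ be an atom of $\mu_p$ with $a=(t-s)/p\ge1$. Then
$$\|R_{i,s}\|_{\mu_p,t}^2=3p^3v_i^2\Sigma(a)=2v_i^2\Sigma(a)/\Delta^2.$$
Also, any function $f$ with $|f(t)-f(t-p)|\ge\Delta p$ satisfies $\|f\|^2_{\mu_p,t}\ge3p^3\Delta^2/2=1$. This applies to $R_{2,s}-R_{1,s'}$ for every $s'$. Since $v_2\ge\Delta$, the pair $(2,s)$ is resolved at $t$.

It also applies to $R_{1,s}-R_{2,s'}$ if $s'\le t-p$. If $s'>t-p$, then $R_{2,s'}$ vanishes at all atoms before $t$, so the squared norm is at least $2\Sigma(a-1)/(r-1)^2$. Define $x>0$ by $\Sigma(x)=(r-1)^2/2$. Then $x\le(r-1)/\sqrt2$ and $x<1.37$. Moreover $\Sigma(1+x)=(1+x)^2+\Sigma(x)\ge2\Sigma(x)$. Thus $(1,s)$ is resolved at $t$ whenever $a\ge1+x$.

The mean wait for the next atom is $p/2$, so
$$\av{D_1^{\mu_p}}\le(x+\tfrac32)p,\qquad\av{D_2^{\mu_p}}\le\tfrac32p.$$
This gives the upper bound on $c(\mu_p)$. Since $(3p/2)^3=9/(4\Delta^2)$, the limits as $r\to1$ follow from \eqref{eq:two}.

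It remains to prove the strict inequality. One has $3p/2<D_2^\reg$ because $r<4$. The inequality $(x+\frac32)p<D_1^\reg$ reads
$$\sqrt{2/3}\,(x+\tfrac32)^{3/2}<2+\sqrt{2\Sigma(x)}.$$
The right side equals $2+\sqrt2x$ on $[0,1]$. By the Cauchy--Schwarz inequality it is at least $2+\sqrt2(24x+7(x-1))/25$ on $[1,1.37]$. At the endpoints $0$, $1$ and $1.37$, these affine functions are at least $2$, $3.35$ and $4$. The left side is convex, and at the same points it is at most $1.5$, $3.23$ and $3.97$. Hence $c(\mu_p)<c_\reg$.

(ii) We show that the quotient $\bar\mu\av{D_i^\mu}^3/(D_i^\reg)^3$ is at least $1/5$ for each $i$. If $(D_i^\reg)^3=2/v_i^2$, this follows from \eqref{eq:det}. Otherwise the maximum in \eqref{eq:Dreg} is reached at some $j$ with $v_iv_j>0$. Let $r>1$ be the ratio of the larger of $|v_i|,|v_j|$ to the smaller. If $r\ge9/4$, then $\kappa(v_j/v_i)\ge1/9$, and the quotient is at least $2/9$ by \eqref{eq:det}. If $r\le9/4$, then $D_i^\reg$ is given by one of the two expressions \eqref{eq:two}. By Lemma \ref{lem:pair}, the quotient is at least $36/169$ for the slower mode and at least $\frac9{16}(13/18)^3$ for the faster one. Both numbers exceed $1/5$.
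\hfill$\Box$

\section{Study of the examples}\label{sec:ex}

In both examples, the best profiles approximate a multiple of $t^{3/4}e^{-3t^2/8}$, and
$$\int_0^6q^{3/4}\le\tfrac12(8/3)^{7/8}\int_0^\infty u^{-1/8}e^{-u}du<1.286.$$
By Theorem \ref{th:cost}, a piecewise regular grid can therefore match the first-order cost of the grid of \cite{CdS} with less than $46\%$ of its observations. Grouping brings a further gain in both cases. For Example \ref{ex:sin}, this is Theorem \ref{th:close} with $r=3$.

For Example \ref{ex:exp}, formula \eqref{eq:Dreg} gives
$$c_\reg=\tfrac13\big(225^{1/3}+36^{1/3}+(6+4\sqrt2)^{1/3}\big)>3.883.$$
Take $\mu_p$ with $p^3=8/3$, and measure the ramps in units of $p/10$. They then grow by $1$, $5$ and $10$ per period. Condition \eqref{eq:resolved} asks for sums of squares over the atoms of at least $25$ for detection and $12.5$ for identification. Two values differing by $y$ contribute at least $y^2/2$ to such a sum. Let $t$ be an atom and $a=(t-s)/p$.

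\smallskip
\noindent$\bullet$ Mode $3$ is resolved if $a\ge1$. Its last value is at least $10$, and its difference with any competitor increases by at least $5$ over the last period.

\noindent$\bullet$ Mode $2$ is resolved if $a\ge1.71$. Its last value exceeds $5$. Against mode $1$, the difference increases by at least $6.55$ over the last two periods. Against mode $3$, the sum is at least $5^2/2$ if $s'\le t-p$, and at least $25\,\Sigma(0.71)>12.5$ otherwise.

\noindent$\bullet$ Mode $1$ is resolved if $a\ge3.92$. One has $\Sigma(3.92)>25$. Against either competitor, the sum is at least $\Sigma(2.92)>13$ if $s'\ge t-p$, at least $4^2/2+\Sigma(1.92)>12.5$ if $t-2p\le s'<t-p$, and at least $8^2/2$ if $s'<t-2p$.

\smallskip
Hence $c(\mu_p)\le(1.5+2.21+4.42)p/3<3.759$, and $\eff<0.91$. Together with the choice of profile, a grouped design asymptotically needs less than $42\%$ of the observations of the original grid.

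\section{Conclusion}\label{sec:ccl}

Under \textbf{(H1-2)} and for Gaussian noise, the best way to schedule many observations depends on which task is harder. When detection determines the delay in every mode, piecewise regular grids cannot be improved to first order. When two close modes must be told apart, periodic groups are better, and their limiting gain is optimal.

We have not determined $c^*$ between these regimes. For two modes, it remains open whether $\eff=1$ when the ratio of the slopes lies in $(3,6+4\sqrt2)$, as it does in Model 1.b of \cite{CdS}. We also do not know whether the general bound $1/5$ can be raised to $9/16$. Our results are asymptotic and give no guarantee at the sample sizes simulated in \cite{CdS}.

\appendix
\section{Proofs}

In this appendix, $\tau$, $s$, $t$ and the filtration are expressed in units of $h$. Let $G_{i,s}(u)=g_{i,hs}(hu)/h$. By \textbf{(H1-2)}, these functions are uniformly Lipschitz in $s$, and
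\begin{equation}\label{eq:lin}
G_{i,s}(u)-R_{i,s}(u)\to0\quad\text{uniformly when $u-s$ is bounded above.}
\end{equation}
Norms refer to $\mu_\xi$ and to the time $t$ under consideration. Since $Nh^3=6\sigma^2L$, the Kullback--Leibler divergence between $\P_{i,s}$ and $\P_{j,s'}$ on $\mathcal F_t$ is $L\|G_{i,s}-G_{j,s'}\|^2$. Between $\P_{i,s}$ and $\P_0$ it is $L\|G_{i,s}\|^2$.

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:lower}}
If two of these Gaussian laws $P,P'$ have divergence $k$ on $\mathcal F_t$, their log-likelihood ratio has mean $k$ and variance $2k$ under $P$. If $k\le aL$ and $a'>a$, Chebyshev's inequality gives
\begin{equation}\label{eq:change}
P(E)\le e^{a'L}P'(E)+\frac{2a}{(a'-a)^2L},\qquad E\in\mathcal F_t.
\end{equation}

The delays of $\nu_N$ are at most $K=\epsilon^{-1/3}\max_iD_i^\reg$, so we need only consider strategies of cost at most $\beta Kh$. One has $\P(\tau<T)\ge\P(T>H)\P_0(\tau<\infty)$ and $\P_{j,s}(\tau<s)=\P_0(\tau<s)$. Such strategies therefore satisfy
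\begin{equation}\label{eq:errors}
\P_0(\tau<\infty)=O(h),\qquad\int_0^Hq(x)\,\P_{j,x/h}(A\notin\{0,j\})\,dx=O(h)\quad\text{for each }j.
\end{equation}

\noindent$\bullet$ \emph{Good jump dates.} Fix $\eta>0$ and set $I_s=[s-\omega K,s+K]$. Let $B$ be the set of $s'\in[0,H/h]$ such that $q(hs')\ge\eta/2$ and $\P_{j,s'}(A\notin\{0,j\})>Lh$ for some $j$. By \eqref{eq:errors}, $h|B|=O(1/L)$. Call $s$ \emph{good} if $hs\in[\eta,H-\eta]$, $q(hs)\ge\eta$, and
$$\P_0(s\le\tau\le s+K)\le Lh^2,\qquad|B\cap I_s|\le L^{-1/2},\qquad\mu_\xi(I_s)\le1/\eta.$$
The integrals over $s\in\R$ of these three quantities are $O(h)$, $O(1/(Lh))$ and $(\omega+1)K/h$. By Markov's inequality, the integral of $q$ over the $x\in[0,H]$ for which $x/h$ is not good is at most $C\eta+o(1)$, with $C$ independent of $\eta$. For large $N$ and good $s$, the interval $hI_s$ lies in $[0,H]$, and $q\ge\eta/2$ on it.

\smallskip
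\noindent$\bullet$ \emph{No early correct decision.} Let $s$ be good and $s\le t<s+D_i^{\nu_N}(s)$. We claim that, uniformly in $s$ and $t$,
\begin{equation}\label{eq:early}
\P_{i,s}(\tau\le t,\ A=i)\to0.
\end{equation}
The pair $(i,s)$ is not resolved by $(1+\epsilon)\mu_\xi$ at $t$, so one of the conditions \eqref{eq:resolved} fails.

If the first fails, then \eqref{eq:lin} and $\mu_\xi(I_s)\le1/\eta$ give $\|G_{i,s}\|^2\le2/(1+\epsilon)+o(1)$. The event $\{s\le\tau\le t\}$ has $\P_0$-probability at most $e^{-2L+o(L)}$. By \eqref{eq:change}, its $\P_{i,s}$-probability tends to $0$. Since $\P_{i,s}(\tau<s)=O(h)$, the claim follows.

If the second fails, Lemma \ref{lem:basic}(i) gives $j\ne i$ and $s'\in I_s$ with $\|R_{i,s}-R_{j,s'}\|^2<1/(1+\epsilon)$. Choose $s''\in I_s\setminus B$ with $|s''-s'|\le2L^{-1/2}$. As before, $\|G_{i,s}-G_{j,s''}\|^2\le1/(1+\epsilon)+o(1)$. Also $\P_{j,s''}(\tau\le t,A=i)\le Lh=e^{-L+o(L)}$. The claim follows again from \eqref{eq:change}.

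\smallskip
\noindent$\bullet$ \emph{Conclusion.} For good $s$, \eqref{eq:early} implies
$$\E_{i,s}\big[(\tau\wedge(H/h)-s)_+\big]\ge D_i^{\nu_N}(s)-K\,\P_{i,s}(A\notin\{0,i\})-o(1).$$
Integrate over the good dates, use \eqref{eq:errors}, and let $N\to\infty$ and then $\eta\to0$.
\hfill$\Box$

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:upper}}
An interval $I$ contains $N\nu(I)/\nu(\R)+O(1)$ rescaled dates, and $(1+\epsilon)h\nu(\R)\to1$. Thus, uniformly over intervals of bounded length,
\begin{equation}\label{eq:disc}
\mu_\xi(I)=(1+\epsilon)\nu(I)+o(1).
\end{equation}
Moreover, $(1+\epsilon)\nu(I)-\int_I\rho(hu)\,du$ is bounded uniformly in $N$ and in $I\subset[0,H/h]$. Below, $C_1$ and $C_2$ are positive constants independent of $K\ge1$, and $N$ is large given $K$.

\smallskip
\noindent$\bullet$ \emph{Errors.} Likelihood ratios are nonnegative martingales of mean $1$. By the maximal inequality,
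$$\P_0(\tau<\infty)\le d\,|S|\,e^{-2bL}=o(h),$$
since $S$ has $O(L/h)$ elements. This bounds the probability of a false alarm. On the event $\{s'\le\tau\le s'+K,\ A\ne j\}$, the process $\Lambda_{i,s}-\Lambda_{j,s'}$ reaches $bL$ for some $i\neq j$ and some $s\in S\cap[s'-K-1,s'+K]$. Hence, uniformly in $s'$,
\begin{equation}\label{eq:wrong}
\P_{j,s'}(s'\le\tau\le s'+K,\ A\ne j)=O(Le^{-bL})=o(h).
\end{equation}

\noindent$\bullet$ \emph{A deviation bound.} Let $0\le s_0\le t\le(s_0+K)\wedge(H/h)$ and $I=[(s_0-K)_+,t]$. Suppose that, for a constant $y>b$,
\begin{equation}\label{eq:margin}
\|R_{i,s_0}\|^2\ge2y,\qquad\|R_{i,s_0}-R_{j,s'}\|^2\ge y\quad\text{for all }j\ne i,\ s'\in I.
\end{equation}
We claim that
\begin{equation}\label{eq:dev}
\P_{i,s_0}(\tau>t)\le2d\exp\Big(-\frac{(y-b)^2L}{72\,C_1K^3}\Big).
\end{equation}
Under $\P_{i,s_0}$, for every $j$ and $s'\in I$,
$$\Lambda_{j,s'}(t)=L\big(\|G_{i,s_0}\|^2-\|G_{i,s_0}-G_{j,s'}\|^2\big)+\zeta_j(s'),\qquad\zeta_j(s')=\frac h\sigma\sum_{t_n\le ht}G_{j,s'}(t_n/h)Z_n.$$
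The function $\zeta_j$ is Lipschitz and vanishes at $t$. For almost every $s'$, its derivative is a centered Gaussian variable with variance at most $C_1KL$, because $\mu_\xi(I)=O(K)$. Since $\sup_I|\zeta_j|\le\int_I|\zeta_j'|$ and $|I|\le2K$, Jensen's inequality gives
$$\E\exp\big(a\sup_I|\zeta_j|\big)\le2\exp(2a^2C_1K^3L),\qquad a>0.$$
So the right side of \eqref{eq:dev} bounds the probability that $\max_j\sup_I|\zeta_j|>(y-b)L/3$.

Take $s\in S\cap(s_0-1/L,s_0]$, so that $\|G_{i,s_0}-G_{i,s}\|=o(1)$. Outside the event just bounded, \eqref{eq:lin} and \eqref{eq:margin} give $\Lambda_{i,s}(t)\ge2bL$ and $\Lambda_{i,s}(t)-\Lambda_{j,s'}(t)\ge bL$ for all $j\ne i$ and $s'\in I$. The last observation date up to $t$ is later than $s_0$, since $\|R_{i,s_0}\|>0$. Hence \eqref{eq:rule} holds at that date, which proves \eqref{eq:dev}.

\smallskip
\noindent$\bullet$ \emph{Delay.} First take $t=s_0+K\le H/h$. By \eqref{eq:disc} and Lemma \ref{lem:basic}(ii)--(iii), comparison with the density $\rho(hu)\ge\min\rho$ shows that \eqref{eq:margin} holds with $y=C_2K^3$ when $K$ is large. Fix $K$ so large that \eqref{eq:dev} gives
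$$\P_{i,s_0}(\tau>s_0+K)\le e^{-2L}=o(h),$$
and that $K-1$ exceeds all delays of the patterns $\mu^C$. Together with \eqref{eq:wrong}, this shows that wrong decisions cost $o(h)$. It also shows that the expected rescaled delay is at most $K+o(1)$ for every $s_0$.

Next suppose that $[s_0-K,s_0+K]\subset C/h$, and take $t=s_0+D_i^{\mu^C}(s_0)+1/L$. The pair $(i,s_0)$ is resolved by $\mu^C$ at $t$. By \eqref{eq:disc} and Lemma \ref{lem:basic}(iii), condition \eqref{eq:margin} holds with $y=1+3\epsilon/4>b$. Therefore, uniformly in these $s_0$,
$$\E_{i,s_0}\big[(\tau\wedge(H/h)-s_0)_+\big]\le D_i^{\mu^C}(s_0)+o(1).$$
The other jump dates in $[0,H]$ have probability $O(h)$. Finally, by periodicity,
$$\sum_i\pi_i\int_Cq(x)D_i^{\mu^C}(x/h)\,dx\longrightarrow c(\mu)\Big(\frac{1+\epsilon}{\rho_C}\Big)^{1/3}\int_Cq.$$
Summing over $C$ gives the result.
\hfill$\Box$

\end{document}
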